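# INFORMATION BOUNDS FOR BANDWIDTH SELECTION IN KERNEL ESTIMATION OF DENSITY DERIVATIVES: THE ROLE OF THE KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu and Lin (2000) gave a lower bound $B_k^2(f)$, free of the kernel, for the local minimax error of bandwidth selectors in kernel estimation of $f^{(k)}$. They assumed at least six kernel moments. We determine the asymptotic local minimax risk itself, under power losses, for smooth positive densities with light tails and for every symmetric probability kernel in Feller's stochastically compact class. In general it depends on the kernel and on the sample size. The root $n$ rate holds for most $n$, but uniform consistency can be impossible for infinitely many $n$. Among kernels with a finite moment of some positive order, the Wu–Lin bound holds for all such densities if and only if the kernel is in the domain of attraction of the normal law. At interior points of Wu and Lin's own smoothness class, two kernel moments make their bound an equality, and their conjectured bound for the relative MISE is true and sharp.

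*Key words and phrases:* Bandwidth selection, density derivatives, domain of attraction, heavy-tailed kernels, local asymptotic minimax risk.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent with density $f$. Fix an integer $k\ge0$ and put $a=2k+1$. For a function $g$ write
$$\phi_g(t)=\int e^{itx}g(x)\,dx,\qquad \theta_s(g)=(2\pi)^{-1}\int|t|^{2s}|\phi_g(t)|^2dt .$$
A *kernel* is a symmetric probability density $w$ with $\theta_k(w)<\infty$. Let $Y$ have density $w$, and set $\mu_r=E|Y|^r$ and $\psi=1-\phi_w$. When the data have density $g$, the estimate $(nh^{k+1})^{-1}\sum_i w^{(k)}\{(x-X_i)/h\}$ of $g^{(k)}(x)$ has mean integrated squared error (MISE)
$$M_n(h;g)=\frac{\theta_k(w)}{nh^a}-\frac{\theta_k(g)}n+\frac1{2\pi}\int t^{2k}m_n(ht)|\phi_g(t)|^2dt,\tag{1.1}$$
where $m_n=(1-n^{-1})\psi^2+2n^{-1}\psi$. This follows from Parseval's identity, as in Watson and Leadbetter (1963). Let $h_n(g)$ be the smallest minimizer of (1.1), or 1 if there is none. The relative MISE error of $h$ is $r_n(h;g)=M_n(h;g)/\inf M_n(\cdot\,;g)-1$.

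Hall and Marron (1991) showed, for $k=0$, that the relative error in estimating $h_n(f)$ cannot be of smaller order than $n^{-1/2}$. Fan and Marron (1992) found the constant, building on Bickel and Ritov (1988). Wu and Lin (2000, Theorem 1) treated every $k$. With $H_n(f,C)$ the Hellinger ball defined in Section 2, their result is
$$\lim_{C\to\infty}\liminf_{n\to\infty}\inf_{\hat h}\sup_{g\in H_n(f,C)}nE_g\Big\{\frac{\hat h}{h_n(g)}-1\Big\}^2\ge B_k^2(f)=\frac{4\operatorname{Var}f^{(2k+4)}(X_1)}{\{(2k+5)\theta_{k+2}(f)\}^2},\tag{1.2}$$
under the condition $\mu_{2\lfloor(k+6)/2\rfloor}<\infty$. They also conjectured that $12(2k+1)^2B_k^4(f)$ is the sharp bound for $n^2E_gr_n^2(\hat h;g)$.

Selectors with asymptotic relative variance $B_k^2(f)/n$ are due to Chiu (1991) and Hall, Sheather, Jones and Marron (1991) for $k=0$, and to Wu (1997) for all $k$. Later work includes multivariate information bounds (Wu and Tsai (2004)) and bandwidth matrix selectors for derivatives (Chacón and Duong (2013)). Kabgani and Lotfian (2026) need only two kernel moments, but obtain first-order equivalence to the optimal bandwidth rather than a root $n$ theory.

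The information bounds known to us rest on an expansion of the MISE in kernel moments. Since $w$ does not appear in $B_k(f)$, this constant has been read as a property of the density alone. Here we ask for which kernels that is so, and what replaces (1.2) for the others. We do not expand the MISE. We linearize its exact minimizer in $g$, and control the kernel by the kind of compactness argument that Feller (1967) used for sums of independent variables.

Section 2 gives the exact risk (Theorems 1 and 2), the necessary and sufficient condition for (1.2) (Theorem 3), and the answer to the conjecture (Theorem 4). The Appendix contains the proofs.

## 2. Main Results

Given a class $\mathcal G$ of densities, let $H_n(f,C)=\{g\in\mathcal G:\|g^{1/2}-f^{1/2}\|_2\le Cn^{-1/2}\}$. Fix $p>0$ and put $c_p=E|Z|^p$, with $Z$ standard normal. We study
$$R_n(C)=\inf_{\hat h}\sup_{g\in H_n(f,C)}E_g\big|n^{1/2}\{\hat h/h_n(g)-1\}\big|^p,\qquad R_n^*(C)=\inf_{\hat h}\sup_{g\in H_n(f,C)}E_g\{nr_n(\hat h;g)\}^{p/2}.$$
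Let $W^s$ be the $L_2$-Sobolev space of order $s$. Theorems 1 to 3 use the following condition, which every normal mixture with finitely many components satisfies for large $L$.

**(A)** $\mathcal G$ consists of the densities with $\|(1+x^2)^3g\|_{W^{2k+8}}\le L$. The density $f$ is everywhere positive and satisfies this inequality strictly.

Put $V(h)=E\min(1,h^2Y^2)$, and let $b_n$ be any sequence with $nb_n^aV^2(b_n)\asymp1$. Then $b_n\to0$, and any two choices have bounded ratio. An infinite set $\mathcal N$ of sample sizes is *tight* if
$$\lim_{K\to\infty}\liminf_{n\in\mathcal N}V(Kb_n)/V(b_n)=\infty .$$
This does not depend on the choice of $b_n$. Since $hV'(h)=2h^2E(Y^2;|hY|\le1)$, the set of all $n$ is tight under Feller's condition
$$\limsup_{x\to\infty}\frac{x^2P(|Y|>x)}{E(Y^2;|Y|\le x)}<\infty.\tag{2.1}$$
Condition (2.1) holds in the domain of attraction of every stable law, and for many kernels attracted to no law.

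Define $\zeta_n(h,x)=\pi^{-1}\int t^{2k}m_n(ht)\phi_f(t)e^{-itx}dt$ and, at $h=h_n(f)$,
$$S_n^2=\frac{\operatorname{Var}_f\{\partial_h\zeta_n(h,X_1)\}}{\{hM_n''(h;f)\}^2},\qquad \gamma_n=\frac{h^2M_n''(h;f)}{2M_n(h;f)}.\tag{2.2}$$
The derivatives exist under (A), and we set $S_n=\infty$ if the denominator vanishes. A tight set $\mathcal N$ is *regular* if $\limsup_{n\in\mathcal N}S_n<\infty$ and, along $\mathcal N$,
$$n^{1/2}\inf\{r_n(h;f):|\log(h/h_n(f))|\ge\epsilon\}\to\infty\quad\text{for every }\epsilon>0.\tag{2.3}$$
Condition (2.3) says that no distant bandwidth nearly ties with the optimal one.

**Theorem 1.** *Assume (A), and let $\mathcal N$ be tight.*

*(i) If $\mathcal N$ is regular, then*
$$\lim_{C\to\infty}\limsup_{n\in\mathcal N}\Big\{\Big|\frac{R_n(C)}{c_pS_n^p}-1\Big|+\Big|\frac{R_n^*(C)}{c_p\gamma_n^{p/2}S_n^p}-1\Big|\Big\}=0.\tag{2.4}$$
*Moreover, there is a selector $\hat h$, depending only on the data, $k$ and $w$, such that $n^{1/2}S_n^{-1}\{\hat h/h_n(g_n)-1\}\to N(0,1)$ in law along $\mathcal N$ under any $g_n\in H_n(f,C)$.*

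*(ii) If $\mathcal N$ has no regular subset, then $\lim_{C\to\infty}\liminf_{n\in\mathcal N}R_n(C)=\infty$, and likewise for $R_n^*(C)$.*

Thus $S_n^2$ is the information bound for a general kernel. The next theorem describes how often each alternative occurs. For $0<\rho\le2$ let $f_{k,\rho}$ have Fourier transform $|t|^{2k+2\rho}\phi_f(t)$, and put
$$B_{k,\rho}^2(f)=\frac{4\operatorname{Var}f_{k,\rho}(X_1)}{\{(2k+2\rho+1)\theta_{k+\rho}(f)\}^2},$$
so that $B_{k,2}=B_k$.

**Theorem 2.** *Assume (A).*

*(i) Under (2.1), for each $\epsilon\in(0,1)$ there is a regular set whose complement has upper density at most $\epsilon$.*

*(ii) If $\psi$ is regularly varying at $0$ with index $\rho\in(0,2]$, then the set of all $n$ is regular, $S_n\to B_{k,\rho}(f)$ and $\gamma_n\to(2k+1)\rho$.*

*(iii) If $f$ is a Schwartz function, there are a kernel satisfying (2.1), with $\mu_r<\infty$ for all $0<r<2$, and constants $c,C>0$ such that, for infinitely many $n$,*
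$$\inf_{\hat h}\sup_{g\in H_n(f,C)}P_g\{|\hat h/h_n(g)-1|\ge c\}\ge c.\tag{2.5}$$

For the Cauchy kernel $\rho=1$, and $B_{k,1}=B_{k-1}$ when $k\ge1$. Table 1 shows the effect at the normal density. The first entry is $\frac23(16/3^{3/2}-1)^{1/2}$, and the others are taken from Table 1 of Wu and Lin (2000).

Table 1. The limit of $S_n$ when $f$ is normal.

| Kernel | $k=0$ | $k=1$ | $k=2$ |
|---|---|---|---|
| Cauchy | 0.961 | 1.300 | 1.911 |
| Finite variance | 1.300 | 1.911 | 2.993 |

So (1.2) can fail. The following theorem says exactly when, and it does not assume (2.1) or regular variation.

**Theorem 3.** *Suppose that $\mu_\delta<\infty$ for some $\delta>0$. The following are equivalent.*

*(a) Inequality (1.2) holds for all $f$ and $\mathcal G$ satisfying (A).*

*(b) It holds with equality for all such $f$ and $\mathcal G$.*

*(c) $x^2P(|Y|>x)/E(Y^2;|Y|\le x)\to0$ as $x\to\infty$, that is, $w$ is in the domain of attraction of the normal law.*

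When the kernel has finite variance we can work in the class used by Wu and Lin.

**(B)** $\mu_2<\infty$, and $\mathcal G$ is the class $\mathcal F_{j+\alpha}$ of densities with
$$|g^{(j)}(x)-g^{(j)}(y)|\le L|x-y|^\alpha,\qquad |g^{(2k+4)}|\le g_0 .$$
Here $0\le\alpha\le1$, $j+\alpha>2k+4$, and $g_0$ is bounded, continuous and integrable. The density $f$ is *interior*: $g_0>0$, and $(1+\epsilon)f$ satisfies both inequalities for some $\epsilon>0$.

**Theorem 4.** *Under (B), as $n\to\infty$ and then $C\to\infty$, the upper and lower limits of $R_n(C)$ tend to $c_pB_k^p(f)$, and those of $R_n^*(C)$ tend to $c_p\{2(2k+1)\}^{p/2}B_k^p(f)$.*

With $p=2$, this gives equality in (1.2) under two moments, for every $k$. With $p=4$, the limit of $R_n^*(C)$ is $12(2k+1)^2B_k^4(f)$. This proves conjecture (2.9) of Wu and Lin, including its sharpness, at interior $f$.

**Remark 1.** Wu and Lin do not state an interiority condition, but (1.2) and the conjecture both need one. Let $f$ be standard normal, $l=2k+4$ and $g_0=|f^{(l)}|=|P|f$, where $P$ is the monic Hermite polynomial of degree $l$. Every $g\in\mathcal F_{j+\alpha}$ has $\int Pg^{(l)}=l!=\int|P|g_0$. This forces $g^{(l)}=f^{(l)}$, so the class is $\{f\}$ and both risks are zero.

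**Remark 2.** The failure of (1.2) in Theorem 3 also occurs in the classes $\mathcal F_{j+\alpha}$. If $g_0=Le^{-|x|}$ and $j\ge2k+9$, then integration and the Landau–Kolmogorov inequality on half-lines show that derivatives of order less than $j$ decay exponentially, uniformly over the class. Hence $\mathcal F_{j+\alpha}$ lies in a ball of type (A). The density constructed in the proof is smooth and is normal outside a compact set, so it is interior for large $L$.

## 3. Concluding Remarks

Kernels of finite variance share the constant $B_k(f)$ because they are all attracted to the normal law. Each stable law has its own constant, and for other kernels in Feller's class the bound is given by (2.2) along regular sets. A smaller constant does not recommend a heavy-tailed kernel, whose MISE decreases more slowly.

Two restrictions remain. Theorems 1 to 3 ask more of $f$ than Theorem 4 does, because derivatives in $h$ must be moved from the kernel to the density; we have not tried to make (A) minimal. Also, we do not treat sample sizes that fail to be tight. In particular, kernels with slowly varying tails are not covered.

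## Appendix. Proofs

Assume (A) or (B), and let $n$ run through a tight set. Under (B), $V(h)\sim\mu_2h^2$, so the set of all $n$ is tight. The letter $c$ denotes positive constants that may change. Convergence in $C^j$ means uniform convergence of $j$ derivatives on compact sets.

Put $\lambda_n=\theta_k(w)/\{nb_n^aV^2(b_n)\}\asymp1$, $\Psi_n(t)=m_n(b_nt)/V^2(b_n)$ and
$$Q_n(u;g,d)=\frac1{2\pi}\int t^{2k}\Psi_n(e^ut)\phi_g(t)\overline{\phi_d(t)}\,dt.$$
By (1.1),
$$F_n(u;g):=\frac{M_n(b_ne^u;g)+\theta_k(g)/n}{V^2(b_n)}=\lambda_ne^{-au}+Q_n(u;g,g).\tag{A.1}$$
Write $u_n(g)=\log\{h_n(g)/b_n\}$ and $u_n=u_n(f)$. Primes on $F_n$, $Q_n$ and their limits denote derivatives in $u$. We use two Hilbert norms and an envelope:

- Under (A), $\|g\|_+=\|(1+x^2)g\|_{W^{2k+7}}$, $\|g\|_-=\|(1+x^2)g\|_{W^{-1}}$ and $\bar g=c(1+x^2)^{-3}$.
- Under (B), $\|g\|_+=\|g\|_{W^{2k+4}}$, $\|g\|_-=\|g\|_2$ and $\bar g=c$.

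Real functions $g_n$, not necessarily densities, are *admissible* if $\|g_n-f\|_1+\|g_n-f\|_+\to0$ and $\|g_n-f\|_-=O(n^{-1/2})$. For these, $M_n$ and $h_n$ are defined through (1.1).

We state five lemmas before giving any proofs. The first confines the optimal bandwidth to the scale $b_n$.

**Lemma 1.** *Every $g\in\mathcal G$ satisfies $g\le\bar g$, and every sequence $g_n\in H_n(f,C)$ is admissible. For admissible $g_n$ and any $K$, there is a compact interval outside which $F_n(\cdot\,;g_n)>K$ for large $n$. Also $u_n(g_n)=O(1)$, $\min F_n(\cdot\,;g_n)\asymp1$, and*
$$r_n(b_ne^u;g_n)=\frac{F_n(u;g_n)-\min F_n(\cdot\,;g_n)}{\min F_n(\cdot\,;g_n)-o(1)}.$$

The proof shows that $0\le\Psi_n\le c(1+t^4)$. Hence every subsequence has a further subsequence along which $\lambda_n\to\lambda>0$, $u_n\to u_*$, and $\Psi_n/(1+t^4)\to\Psi/(1+t^4)$ weak* in $L_\infty$. Call such a subsequence *convergent*. Define $Q$ like $Q_n$, with $\Psi$ in place of $\Psi_n$, and put $F(u)=\lambda e^{-au}+Q(u;f,f)$. Lemmas 2 to 5 refer to a convergent subsequence.

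**Lemma 2.** *(i) If $g_n$ is admissible, then $F_n(\cdot\,;g_n)\to F$ in $C^2$. In particular, $u_*$ minimizes $F$.*

*(ii) If $d_n\to d$ weakly for $\|\cdot\|_-$, then $Q_n(\cdot\,;f,d_n)\to Q(\cdot\,;f,d)$ in $C^1$. If moreover $d_n=n^{1/2}(g_n-f)$ with $g_n$ admissible, then $n^{1/2}\{F_n(\cdot\,;g_n)-F_n(\cdot\,;f)\}\to2Q(\cdot\,;f,d)$ in $C^1$.*

*(iii) There is $\eta\in L_2(\bar g)$ with $2Q'(u_*;f,d)=\int\eta d$ for all integrable $d$ with $|d|\le c\bar g$. Under (A), $\eta(x)=2Q'(u_*;f,\delta_x)$, where $\delta_x$ is the point mass at $x$.*

The next two lemmas treat the regular case.

**Lemma 3.** *Suppose that (2.3) holds and $F''(u_*)>0$. Put $\Lambda(d)=-2Q'(u_*;f,d)/F''(u_*)$ and $\gamma=F''(u_*)/\{2F(u_*)\}$. For admissible $g_n$,*
$$u_n(g_n)-u_n=\Lambda(g_n-f)+o(n^{-1/2}).\tag{A.2}$$
*If $r_n(\tilde h_n;g_n)=O(n^{-1})$, then $\tilde h_n/h_n(g_n)\to1$. If $\tilde h_n/h_n(g_n)\to1$, then $r_n(\tilde h_n;g_n)=\{\gamma+o(1)\}\log^2\{\tilde h_n/h_n(g_n)\}$.*

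**Lemma 4.** *Under the conditions of Lemma 3, put $S^2=\operatorname{Var}_f\eta(X_1)/F''(u_*)^2$. Then*
$$\limsup_nR_n(C)\le c_pS^p\ \text{ for every }C,\qquad \lim_{C\to\infty}\liminf_nR_n(C)\ge c_pS^p .$$
*The same holds for $R_n^*(C)$, with $c_p\gamma^{p/2}S^p$.*

The last lemma treats flat minima and ties.

**Lemma 5.** *Assume (A). Then $\operatorname{Var}_f\eta(X_1)>0$, and $S_n^2\to\operatorname{Var}_f\eta(X_1)/F''(u_*)^2\in(0,\infty]$. Suppose further that either*

*(i) $F''(u_*)=0$, or*

*(ii) there are $u_n'\to u'\ne u_*$ with $F_n(u_n';f)-F_n(u_n;f)=O(n^{-1/2})$.*

*Then $R_n(C)\to\infty$ and $R_n^*(C)\to\infty$ for some $C$. In case (ii), (2.5) holds for large $n$.*

**Proof of Lemma 1.** Under (A), the envelope comes from the Sobolev inequality. Under (B), it comes from $|\phi_g(t)|\le\min(1,\|g_0\|_1|t|^{-2k-4})$. Since $|g-f|\le2\bar g^{1/2}|g^{1/2}-f^{1/2}|$, any $g_n\in H_n(f,C)$ has $\|g_n-f\|_-=O(n^{-1/2})$. Also $\|g_n-f\|_1\le2Cn^{-1/2}$.

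Under (A), interpolation between $W^{-1}$ and $W^{2k+8}$ gives $\|g_n-f\|_+\to0$. Under (B), the functions $g^{(2k+4)}$, $g\in\mathcal G$, are equicontinuous. This is the Hölder condition if $j=2k+4$, and otherwise Taylor's formula on unit intervals bounds their derivatives. Being dominated by $g_0\in L_2$, they form a relatively compact subset of $L_2$. So again $\|g_n-f\|_+\to0$.

For $K\ge1$ we have $V(h)\le V(Kh)\le K^2V(h)$. Hence
$$\psi(ht)\le2V(h|t|)\le2\max(1,t^2)V(h).\tag{A.3}$$
As $1/\{nV(b_n)\}\asymp(b_n^a/n)^{1/2}\to0$, this gives $\Psi_n\le c(1+t^4)$ and $F_n(0;g_n)\le c$.

In the other direction, for fixed $s\ge0$ and $t_0>0$,
$$\int_0^{t_0}t^s(1-\cos ty)\,dt\ge c\min(1,y^2).\tag{A.4}$$
Indeed, the ratio of the integral to $\min(1,y^2)$ is continuous and positive on $(0,\infty)$, with positive limits at both ends. Choose $t_0$ so that $|\phi_{g_n}|\ge1/2$ on $[0,t_0]$ for large $n$. By (A.4) and the Cauchy–Schwarz inequality, $\int_0^{t_0}t^{2k}\psi^2(ht)\,dt\ge cV^2(h)$. Therefore
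$$F_n(u;g_n)\ge\lambda_ne^{-au}+cV^2(b_ne^u)/V^2(b_n).\tag{A.5}$$
Tightness and the monotonicity of $V$ give the assertions about $F_n$ and $u_n(g_n)$. The formula for $r_n$ follows from (A.1) and $1/\{nV^2(b_n)\}\asymp b_n^a\to0$. ∎

**Proof of Lemma 2.** We show first that, for $u$ in a compact set and $j\le2$,
$$|Q_n^{(j)}(u;g,d)|\le c\|g\|_+\|d\|_- ,\tag{A.6}$$
that $Q_n(\cdot\,;f,f)\to Q(\cdot\,;f,f)$ in $C^2$, and that $Q_n(u;f,d_n)\to Q(u;f,d)$ for each $u$.

Under (B), $\psi$ is twice continuously differentiable with $|\psi''|\le\mu_2$. So $(t\partial_t)^j\Psi_n(t)$ is bounded by $c(1+t^4)$ and tends to $4^{j-1}t^4$ locally uniformly. The three claims follow from the Cauchy–Schwarz inequality and dominated convergence.

Under (A), substitute $t\mapsto e^{-u}t$, differentiate, and substitute back:
$$Q_n^{(j)}(u;g,d)=\frac1{2\pi}\int t^{2k}\Psi_n(e^ut)\,(-a-t\partial_t)^j\{\phi_g\overline{\phi_d}\}(t)\,dt.\tag{A.7}$$
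To justify this, note that $\|(1+x^2)g\|_{W^s}\asymp\sum_{i\le2}\|(1+|t|)^s\phi_g^{(i)}\|_2$. Thus $(t\partial_t)^j(\phi_g\overline{\phi_d})$, $j\le2$, has norm at most $c\|g\|_+\|d\|_-$ in $\mathcal L=L_1\{(1+|t|)^{2k+4}dt\}$. Dilations act strongly continuously on $\mathcal L$, so (A.7) and (A.6) follow. Both also hold for $Q$.

Weak* convergence of a bounded sequence is uniform on compact sets of test functions. Applied to the dilates of $(-a-t\partial_t)^j|\phi_f|^2$, this gives the $C^2$ convergence. Weak convergence of $d_n$ makes $\phi_{d_n}$ converge locally uniformly, with $(1+|t|)^{-1}\phi_{d_n}$ bounded in $L_2$. Hence $\phi_f\overline{\phi_{d_n}}\to\phi_f\overline{\phi_d}$ in $\mathcal L$, which gives the third claim.

Part (i) now follows from (A.6). In (ii), pointwise convergence and boundedness in $C^2$ imply convergence in $C^1$. Moreover,
$$n^{1/2}\{F_n(\cdot\,;g_n)-F_n(\cdot\,;f)\}=2Q_n(\cdot\,;f,d_n)+Q_n(\cdot\,;g_n-f,d_n),$$
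and the last term tends to zero by (A.6). Under (B), part (iii) is the Riesz representation theorem. Under (A), it follows from $\|\delta_x\|_-=c(1+x^2)$ and Fubini's theorem. ∎

**Proof of Lemma 3.** By weak compactness we may assume that $n^{1/2}(g_n-f)\to d$ weakly. Lemma 2(ii) gives $F_n(\cdot\,;g_n)-F_n(\cdot\,;f)=O(n^{-1/2})$ on compact sets. By Lemma 1 and (2.3), any sequence that minimizes $F_n(\cdot\,;g_n)$ to within $O(n^{-1/2})$ therefore tends to $u_*$. This applies to $u_n(g_n)$, and it proves the first statement about $\tilde h_n$.

Next,
$$0=F_n'(u_n(g_n);g_n)=\{F''(u_*)+o(1)\}\{u_n(g_n)-u_n\}+n^{-1/2}\{2Q'(u_*;f,d)+o(1)\},$$
which is (A.2). The last statement is Taylor's formula at $u_n(g_n)$, combined with Lemmas 1 and 2(i). ∎

**Proof of Lemma 4.** Put $\xi=-\eta/F''(u_*)$, and let $q\in C_c^\infty$.

For the upper bound, take $\hat h=h_n(f)\exp\{n^{-1}\sum_iq(X_i)-E_fq\}$. For any $g_n\in H_n(f,C)$, (A.2) gives
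$$n^{1/2}\log\frac{\hat h}{h_n(g_n)}=n^{-1/2}\sum_i\{q(X_i)-E_{g_n}q\}+n^{1/2}\int(q-\xi)(g_n-f)+o(1).$$
The first term on the right tends in law to $N(0,\operatorname{Var}_fq)$ and has bounded moments of all orders. The second is at most $2C\|q-\xi\|_{L_2(\bar g)}$ in absolute value.

Since $\log(\hat h/b_n)$ is bounded and $F_n''$ is bounded on compact sets, both losses are at most $c|n^{1/2}\log\{\hat h/h_n(g_n)\}|^p$. So they are uniformly integrable. Apply Lemma 3, let $n\to\infty$, and then let $q\to\xi$ in $L_2(\bar g)$.

For the lower bound, suppose $I=\operatorname{Var}_fq>0$, and put $f_s=f\{1+s(q-E_fq)\}$. The strict inequality in (A), or interiority in (B), gives $f_s\in\mathcal G$ for small $|s|$. This family is differentiable in quadratic mean with information $I$, and $\|f_s^{1/2}-f^{1/2}\|_2\le|s|I^{1/2}$. With $\kappa=\operatorname{Cov}_f(\xi,q)$, (A.2) gives $n^{1/2}\{u_n(f_{s/\sqrt n})-u_n\}\to\kappa s$.

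The Hájek–Le Cam theorem (van der Vaart (1998), Theorem 8.11) states that, for any statistics $T_n$ and $\ell(x)=\min(|x|^p,K)$,
$$\sup_{D\text{ finite}}\liminf_n\max_{s\in D}E_{f_{s/\sqrt n}}\,\ell(n^{1/2}T_n-\kappa s)\ge E\,\ell(\kappa I^{-1/2}Z).$$
Take $T_n=\log\{\hat h/h_n(f)\}$ for an arbitrary selector $\hat h$. By Lemma 3, the loss in $R_n$, and $\gamma^{-p/2}$ times the loss in $R_n^*$, are at least $\ell(n^{1/2}T_n-\kappa s)-o(1)$, uniformly in the value of $\hat h$. Let $K\to\infty$ and then $q\to\xi$ in $L_2(f)$. ∎

**Proof of Lemma 5.** Let $u'\ne u_*$ be another minimizer of $F$, if there is one. Consider the linear functionals
$$d\mapsto Q'(u_*;f,d),\qquad d\mapsto Q(u';f,d)-Q(u_*;f,d).$$
At $d=f$ they equal $a\lambda e^{-au_*}$ and $\lambda(e^{-au_*}-e^{-au'})$, which are nonzero. At $d=\epsilon f(\epsilon\,\cdot)$ they tend to zero as $\epsilon\to0$, by (A.7), because $\phi_d$ and $t\phi_d'$ tend to zero in $L_2$. So neither vanishes at $f-\epsilon f(\epsilon\,\cdot)$ for small $\epsilon$. By (A.6) and approximation, neither vanishes identically on $\mathcal D=\{d\in C_c^\infty:\int d=0\}$.

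In particular $\eta$ is not almost everywhere constant, and $f>0$ gives $\operatorname{Var}_f\eta>0$. Now $S_n^2=\operatorname{Var}_f\{2Q_n'(u_n;f,\delta_{X_1})\}/F_n''(u_n;f)^2$. Its limit follows from Lemma 2, (A.6) and dominated convergence.

For $d\in\mathcal D$ put $g_\pm=f\pm n^{-1/2}d$. These lie in $H_n(f,C)$ for some $C$ and all large $n$. Write $F_\pm=F_n(\cdot\,;g_\pm)$, $u_\pm=u_n(g_\pm)$, $G_n=2Q_n(\cdot\,;f,d)$ and
$$\Delta_n=\inf_u\{F_+(u)-F_+(u_+)+F_-(u)-F_-(u_-)\}.$$
Since $Q_n(\cdot\,;d,d)\ge0$, we have $F_++F_-\ge2F_n(u_n;f)$. Bound $F_+(u_+)$ by $F_+(u_n)$, and $F_-(u_-)$ by $F_-(v)$. Uniformly for $v$ in a compact set, this gives
$$\Delta_n\ge n^{-1/2}\{G_n(v)-G_n(u_n)\}-\{F_n(v;f)-F_n(u_n;f)\}-c/n .$$

In case (i), choose $d$ with $2Q'(u_*;f,d)=1$, and take $v=u_n+Kn^{-1/2}$. Then $\liminf n\Delta_n\ge K-c$ for every $K$, so $n\Delta_n\to\infty$. In case (ii), take $v=u_n'$ and choose $d$ so that the second functional is large. Then $\liminf n^{1/2}\Delta_n>0$.

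On the other hand,
$$\Delta_n\le F_-(u_+)-F_-(u_-)+F_+(u_-)-F_+(u_+)=2n^{-1/2}\{G_n(u_-)-G_n(u_+)\}\le cn^{-1/2}|u_+-u_-|.$$
Consequently, for every $h$,
$$\max_\pm r_n(h;g_\pm)\ge c\Delta_n,\qquad \max_\pm|h/h_n(g_\pm)-1|\ge cn^{1/2}\Delta_n .$$
The Hellinger distance between $g_+$ and $g_-$ is $O(n^{-1/2})$, so the two laws $P_\pm$ of the sample satisfy $\int\min(dP_+,dP_-)\ge c$. Integrating the last display against $\min(dP_+,dP_-)$ proves the remaining assertions. ∎

**Proof of Theorem 1.** We first reduce to subsequences. Suppose that $U_n(C)$ is nondecreasing in $C$ and $\lim_C\liminf_nU_n(C)=U<\infty$. Choose increasing $n_i$ with $U_{n_i}(i)\le U+1/i$. Then $\limsup_iU_{n_i}(C)\le U$ for every $C$. So a lower bound need only be proved along some further subsequence of an arbitrary subsequence. The same is plainly true of upper bounds for fixed $C$.

If $\mathcal N$ is regular, Lemma 5 shows that every convergent subsequence has $F''(u_*)>0$ and $S_n\to S>0$. Also $\gamma_n\to\gamma>0$. Lemma 4 then gives (2.4).

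If $\mathcal N$ has no regular subset, then along a convergent subsequence either $S_n\to\infty$ or (2.3) fails. The first case is Lemma 5(i). In the second, Lemma 1 yields a further subsequence satisfying Lemma 5(ii). This proves (ii).

It remains to construct the selector. We use a frequency cut-off, an idea taken from Chiu (1991) and Wu (1997). Let $P_n$ be the empirical measure and $T=n^{1/(4k+16)}$. Let $\chi\in C_c^\infty$ be real and even, with $\chi=1$ on $[-1,1]$. Define $\tilde f$ by $\phi_{\tilde f}(t)=\chi(t/T)\phi_{P_n}(t)$, and put $\hat h=h_n(\tilde f)$.

Fourth moments are bounded on $\mathcal G$, so $E|\phi_{P_n}^{(i)}(t)-\phi_{g_n}^{(i)}(t)|^2\le c/n$ for $i\le2$. Separating variance and bias gives
$$E\|\tilde f-g_n\|_+^2\le c(T^{4k+15}/n+T^{-2})\to0,\qquad E\|P_n-g_n\|_-^2\le c/n,$$
$$E\|\tilde f-P_n\|_-^2\le c\{(nT)^{-1}+T^{-4k-18}\}=o(n^{-1}).$$
Under (A), $\|\cdot\|_1\le c\|\cdot\|_+$. Since (A.2) holds for all admissible sequences, it is uniform over $\{g:\|g-f\|_+\le\epsilon_n,\ \|g-f\|_-\le Kn^{-1/2}\}$ whenever $\epsilon_n\to0$. Applying it to $\tilde f$ and to $g_n$, along a convergent subsequence,
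$$\log\{\hat h/h_n(g_n)\}=\Lambda(P_n-g_n)+o_p(n^{-1/2})=n^{-1}\sum_i\{\xi(X_i)-E_{g_n}\xi\}+o_p(n^{-1/2}).$$
Because $g_n\le\bar g$ and $\xi\in L_2(\bar g)$, Lindeberg's condition holds and $\operatorname{Var}_{g_n}\xi\to S^2$. ∎

**Proof of Theorem 2.** By Lemmas 1, 2 and 5, a tight set is regular if every limit $F$ has a unique minimizer, at which $F''>0$.

(i) For $N=2^i\le n<2N$, take $b_n=b$, where $Nb^aV^2(b)=1$. Then $\lambda_n=\theta_k(w)N/n$. Let $J$ be a compact interval whose interior contains the minimizers of all limits $F$. For real $\lambda$ put
$$\Phi(\lambda)=\min_{u\in J}\{\lambda e^{-au}+Q_N(u;f,f)\},$$
and let $y(\lambda)$ be the value of $e^{-au}$ at a minimizer. Then $\Phi$ is concave, $y$ is nonincreasing, and $\Phi'=y$ almost everywhere. Also $y$ is bounded uniformly in $N$.

Call $\lambda$ *good* if $|y(\lambda+s)-y(\lambda)|\le K|s|$ for all $s$. By the Hardy–Littlewood weak-type inequality for the measure $-dy$, the other values of $\lambda$ have Lebesgue measure at most $c/K$. For good $\lambda$, $u\in J$ and any $s$,
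$$\lambda e^{-au}+Q_N(u;f,f)-\Phi(\lambda)\ge\Phi(\lambda+s)-\Phi(\lambda)-se^{-au}\ge s\{y(\lambda)-e^{-au}\}-Ks^2/2.$$
The maximum of the right side over $s$ is $\{y(\lambda)-e^{-au}\}^2/(2K)$.

Keep those $n$ for which $(\lambda_{n+1},\lambda_n]$ contains a good value, reading $\lambda_{2N}$ as $\theta_k(w)/2$. These intervals are disjoint and have length at least $c/N$, so at most $cN/K$ integers are discarded from each block. Since $Q_n(\cdot\,;f,f)-Q_N(\cdot\,;f,f)\to0$ on $J$, every limit along the retained integers satisfies
$$F(u)-F(u_*)\ge(e^{-au}-e^{-au_*})^2/(2K),\qquad u\in J .$$
So the retained set is regular. Take $K$ large.

(ii) By (A.3), (A.4) and Karamata's theorem, $V(h)\asymp\int_0^1\psi(ht)\,dt\asymp\psi(h)$ as $h\to0$. Hence the set of all $n$ is tight, and every limit has the form $\Psi(t)=c_0|t|^{2\rho}$ with $c_0>0$. Then $F(u)=\lambda e^{-au}+c_0\theta_{k+\rho}(f)e^{2\rho u}$ is strictly convex.

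Let $\beta_*$ be the second term of $F$ at $u_*$. From $F'(u_*)=0$ we get
$$F(u_*)=\frac{a+2\rho}a\beta_*,\qquad F''(u_*)=2\rho(a+2\rho)\beta_*,\qquad \eta=\frac{4\rho\beta_*f_{k,\rho}}{\theta_{k+\rho}(f)}.\tag{A.8}$$
Thus $S=B_{k,\rho}(f)$ and $\gamma=a\rho$ along every convergent subsequence.

(iii) Let $A>1$, $x_i=e^{i^2}$, and $\pi_i\propto A^ix_i^{-2}$ with $\sum_{i\ge1}\pi_i=1$. Let $Y$ be the sum of a standard normal variable and an independent variable equal to $\pm x_i$ with probability $\pi_i/2$ each. Then $\theta_k(w)<\infty$, and $\mu_r<\infty$ for $0<r<2$. For $x_i+1\le x<x_{i+1}+1$, the denominator in (2.1) is at least $cA^i$ and the numerator is $O(A^{i+1})$. So (2.1) holds.

Summing separately over indices below, at and above $i$ gives
$$\psi(t/x_i)/\pi_i\to\epsilon t^2+1-\cos t,\qquad \epsilon=1/\{2(A-1)\},$$
and $V(1/x_i)/\pi_i\to A/(A-1)$. With $b_n=1/x_i$, the limit $\Psi$ is therefore a fixed multiple of $(\epsilon t^2+1-\cos t)^2$. Put $\beta=Q(\cdot\,;f,f)$.

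If $\epsilon$ were zero, $\beta(u)$ would be a multiple of $\frac32\Gamma(0)-2\Gamma(e^u)+\frac12\Gamma(2e^u)$, where $\Gamma(y)=\int t^{2k}|\phi_f(t)|^2\cos(ty)\,dt$ is a Schwartz function. Then $e^{au}\beta'(u)$ would be positive somewhere and would tend to zero as $u\to\infty$. So $\beta''+a\beta'<0$ at some point $u_1$. Fix $A$ so large that this inequality holds for the actual $\epsilon$. At a stationary point of $\lambda e^{-au}+\beta(u)$ the second derivative is $\beta''+a\beta'$. Hence $u_1$ is not a minimizer for any $\lambda$.

We have $\beta(-\infty)=0<\inf_{u\ge u_1}\beta(u)$. So all minimizers lie below $u_1$ for some small $\lambda=\lambda'$, and they all lie above $u_1$ for some large $\lambda=\lambda''$. Use $b_n=1/x_i$ on the block of those $n$ for which this choice gives $\lambda'\le\lambda_n\le\lambda''$. For large $i$, the block contains consecutive integers with $u_n\ge u_1>u_{n+1}$.

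On compact sets $F_{n+1}(\cdot\,;f)-F_n(\cdot\,;f)=O(1/n)$. Along a subsequence, $u_n$ and $u_{n+1}$ therefore tend to minimizers of the same $F$. Neither limit equals $u_1$, so the limits differ. Lemma 5(ii) applies with $u_n'=u_{n+1}$. ∎

**Proof of Theorem 3.** Define probability measures on $[0,\infty]$ by
$$\nu_h(D)=E\{\min(1,h^2Y^2);|hY|\in D\}/V(h),$$
and put $\omega(h)=\nu_h((1,\infty))$. The function $\omega$ is continuous, and (c) says that $\omega(h)\to0$ as $h\to0$. We have
$$\frac{\psi(ht)}{V(h)}=\int\frac{1-\cos tx}{\min(1,x^2)}\,\nu_h(dx),\qquad \frac{d\log V(h)}{d\log h}=2\{1-\omega(h)\}.\tag{A.9}$$

Under (c), $\nu_h((\epsilon,\infty))\le\epsilon^{-2}\omega(h/\epsilon)\to0$ for $0<\epsilon\le1$. So $\psi(ht)/V(h)\to t^2/2$, and Theorems 2(ii) and 1 give (b). Clearly (b) implies (a). Now suppose that (c) fails. We construct a density violating (1.2).

*Step 1: a tight sequence with a nonnormal limit.* We find $h_i\to0$ such that $\nu_{h_i}\to\nu\ne\delta_0$ and $\lim_K\liminf_iV(Kh_i)/V(h_i)=\infty$.

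Suppose first that $\delta_0$ is not a limit point of $\nu_h$ as $h\to0$. We may assume $\delta\le2$, so that $V(h)\le\mu_\delta h^\delta$. Let $h_i$ minimize $V(h)h^{-\delta/2}$ on $[1/i,1]$, as in the construction of Pólya peaks. Then $h_i\to0$, and eventually $V(Kh_i)\ge K^{\delta/2}V(h_i)$.

Otherwise $\nu_{h_i'}\to\delta_0$ for some $h_i'\to0$. Then $\omega(sh_i')\le K^2\nu_{h_i'}((1/K,\infty))\to0$, uniformly for $1\le s\le K$. Fix $0<\omega_0<\limsup_{h\to0}\omega(h)$, and let $h_i$ be the largest $h\le h_i'$ with $\omega(h)\ge\omega_0$. Eventually $\omega\le\omega_0$ on $(h_i,Kh_i]$, so $V(Kh_i)\ge K^{2(1-\omega_0)}V(h_i)$ by (A.9). Every limit point of $\nu_{h_i}$ gives mass at least $\omega_0$ to $[1,\infty]$.

In either case, pass to a subsequence along which $\nu_{h_i}\to\nu$ and $\psi^2(h_i\,\cdot)/V^2(h_i)\to\Psi$ in the weak* sense above. Given $\lambda>0$, take
$$n_i=\lceil\theta_k(w)/\{\lambda h_i^aV^2(h_i)\}\rceil,\qquad b_{n_i}=h_i .$$
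These sample sizes are tight, and their limits are $\lambda$ and $\Psi$.

*Step 2: the form of $\Psi$.* Put $\sigma=\nu(\{0\})/2$. By (A.9) and the Riemann–Lebesgue lemma, $\psi(h_it)/V(h_i)$ tends weakly to $\sigma t^2+\psi_0(t)$, where
$$\psi_0(t)=\nu(\{\infty\})+\int_{(0,\infty)}\frac{1-\cos tx}{\min(1,x^2)}\,\nu(dx).$$
The inequality $z^2\ge z_0^2+2z_0(z-z_0)$, with $z_0=\sigma t^2$, then gives
$$\Psi(t)\ge\sigma^2t^4+2\sigma t^2\psi_0(t).\tag{A.10}$$

Next choose $x_0\in[1,2]$ that is not an atom of $\nu$. The part of the integral in (A.9) over $x>x_0$ lies in $[0,2]$. The rest converges to
$$\psi_1(t)=\sigma t^2+\int_{(0,x_0]}\frac{1-\cos tx}{\min(1,x^2)}\,\nu(dx).$$
By dominated convergence, $\psi_1(t)/t^2$ and $\psi_1'(t)/(2t)$ are bounded and tend to $\sigma$ as $|t|\to\infty$. With $\Psi_1=\psi_1^2$ it follows that
$$\Psi=\Psi_1+\Psi_2,\qquad|\Psi_2(t)|\le c(1+t^2),\qquad \Psi_1'(t)/t^3\text{ is bounded and tends to }4\sigma^2.\tag{A.11}$$

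*Step 3: choice of $\lambda$.* Let $f_0$ be the standard normal density, $\beta=Q(\cdot\,;f_0,f_0)$ and $\kappa=\sigma^2\theta_{k+2}(f_0)$. Put $N_\lambda(u)=\lambda e^{-au}+\beta(u)$. We claim that, for some $\lambda>0$, $N_\lambda$ has a unique minimizer $u$ and
$$N_\lambda''(u)>4(a+4)\kappa e^{4u}.\tag{A.12}$$

The smallest minimizer $u(\lambda)$ exists by Lemma 1. It is nondecreasing in $\lambda$, and hence differentiable almost everywhere. At such a $\lambda$ the minimizer is unique, since all minimizers lie between $u(\lambda-)$ and $u(\lambda+)$. Differentiating the identity $e^{au}\beta'(u)=a\lambda$ gives
$$e^{au}N_\lambda''(u)\,u'(\lambda)=a .$$
Thus $N_\lambda''(u)>0$, which proves the claim if $\sigma=0$.

Let $\sigma>0$, and suppose that (A.12) fails at all these $\lambda$. Then the positive nondecreasing function $4\kappa e^{(a+4)u(\lambda)}$ has derivative at least $a$ almost everywhere, so it is at least $a\lambda$. Equivalently $u(\lambda)\ge u_0(\lambda)$, where $u_0(\lambda)$ minimizes $\lambda e^{-au}+\kappa e^{4u}$. In particular $u(\lambda)\to\infty$ as $\lambda\to\infty$.

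The minimum values $\Phi(\lambda)$ and $\Phi_0(\lambda)$ of these two problems are concave in $\lambda$. Their derivatives are $e^{-au(\lambda)}\le e^{-au_0(\lambda)}$ almost everywhere, so $\Phi-\Phi_0$ is nonincreasing. But (A.10) and (A.4) give, when $u=u(\lambda)\ge0$,
$$\Phi(\lambda)-\Phi_0(\lambda)\ge\beta(u)-\kappa e^{4u}\ge c\,e^{2u}\,\nu((0,\infty]).$$
The right side tends to infinity with $\lambda$. This contradiction proves the claim. Fix such a $\lambda$ and its minimizer $u$.

*Step 4: the density.* Take a nonzero $v\in C_c^\infty$ with $\int v=0$, and put
$$f_T(x)=f_0(x)+T^{-2k-3}v(Tx).$$
For large $T$ this is a positive Schwartz density. The perturbation has Fourier transform $e_T(t)=T^{-2k-4}\phi_v(t/T)$, and $\|(1+|t|)^{k+2}(t\partial_t)^je_T\|_2\to0$ for $j\le2$. Hence $\theta_{k+2}(f_T)\to\theta_{k+2}(f_0)$ and, by (A.7), $Q(\cdot\,;f_T,f_T)\to\beta$ in $C^2$.

The bound (A.5) is uniform in large $T$. So $\lambda e^{-a\,\cdot}+Q(\cdot\,;f_T,f_T)$ has a unique minimizer $u_T\to u$, with second derivative tending to $N_\lambda''(u)>0$. Thus $\{n_i\}$ is regular for $f_T$. Let $S(T)$ be the limit of $S_{n_i}$.

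We have
$$\operatorname{Var}_{f_T}f_T^{(2k+4)}(X_1)\sim Tf_0(0)\|v^{(2k+4)}\|_2^2 .$$
Split $\eta_T(x)=2Q'(u_T;f_T,\delta_x)$ into three parts, using (A.11).

- The part due to $f_0$ is $O(1+x^2)$, by (A.6).
- The part due to $e_T$ and $\Psi_2$ is $O(1+|x|)$ uniformly in $T$, by (A.7).
- The part due to $e_T$ and $\Psi_1$ has Fourier transform $2t^{2k+1}e^{u_T}\Psi_1'(e^{u_T}t)e_T(t)$. By Plancherel's theorem and dominated convergence, it equals $8\sigma^2e^{4u}(-1)^kTv^{(2k+4)}(Tx)$ up to an error of $L_2$ norm $o(T^{1/2})$.

So under $f_T$, the ratio of the standard deviations of $\eta_T(X_1)$ and $f_T^{(2k+4)}(X_1)$ tends to $8\sigma^2e^{4u}$. Since $a+4=2k+5$, (A.12) gives
$$\frac{S(T)}{B_k(f_T)}\to\frac{4(a+4)\kappa e^{4u}}{N_\lambda''(u)}<1.$$
Fix a large $T$, and choose $L$ so that (A) holds for $f_T$. By Theorem 1(i) along $\{n_i\}$, the left side of (1.2) is at most $S^2(T)<B_k^2(f_T)$. Hence (a) fails. ∎

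**Proof of Theorem 4.** Under (B), every convergent subsequence has $\Psi(t)=t^4/4$. Thus $F$ is strictly convex with $F''>0$, and (2.3) holds by Lemmas 1 and 2. The calculation (A.8), with $\rho=2$, gives $S=B_k(f)$ and $\gamma=2(2k+1)$. Lemma 4 and the reduction at the start of the proof of Theorem 1 finish the argument. ∎
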